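# Gauss-Seidel versus overrelaxation for M-matrices: a parity law and the possible SOR spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a nonsingular M-matrix, the Gauss-Seidel method is the fastest SOR method with $0<w\le1$. In this paper we treat $w>1$. Let $p$ be the greatest common divisor of the numbers of above-diagonal arcs on the cycles of the matrix graph. For irreducible nonsingular M-matrices of unrestricted order, and for each $p$ and each $w>1$, we determine exactly which pairs of Gauss-Seidel and SOR spectral radii occur. It follows that $w=1$ is optimal for all such matrices with a given $p$ if and only if $p$ is even. We also characterize the SOR spectra of irreducible nonsingular M-matrices for $w>1$, up to the multiplicity of the eigenvalue $1-w$. Further constructions give nonsymmetric M-matrices for which any even root replaces the square root in Young's formula. They also show that the comparison theorem for the superdiagonal preconditioner fails at every $w>1$, and that the convergent parameters can form arbitrarily many intervals.

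**Key-Words:** L-matrix; M-matrix; SOR method; Gauss-Seidel method; Preconditioner; Optimal parameter; Inverse eigenvalue problem

## 1 Introduction

Consider a linear system
$$Ax=b,\qquad A=I-L-U\in\mathbb R^{n\times n},\quad n\ge2, \tag{1}$$
with $L$ strictly lower and $U$ strictly upper triangular. The SOR method with real parameter $w\ne0$ has the iteration matrix
$$L_w=(I-wL)^{-1}[(1-w)I+wU]. \tag{2}$$
Its speed is measured by the spectral radius $\rho(L_w)$. The choice $w=1$ is the Gauss-Seidel method, and we write $\rho_1=\rho(L_1)$.

One way to reduce the spectral radius is to apply SOR to $\bar A=(I+\bar S)A$. Here the only nonzero entries of $\bar S$ are $\bar s_{i,i+1}=-a_{i,i+1}/\alpha_i$, with $\alpha_i\ge1$. We denote the resulting iteration matrix by $\bar L_w$. The case $\alpha_i=1$ is due to Gunawardena, Jain and Snyder [1]. For a class of L-matrices, Wu, Li and Huang [2] proved in the convergent case that
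$$\rho(\bar L_1)\le\rho(\bar L_w)<\rho(L_w),\qquad 0<w\le1, \tag{3}$$
so that $w=1$ is optimal in this range. Comparison theorems for much larger classes of preconditioners are given in [3,4], again for parameters at most $1$.

The purpose of SOR, however, is to take $w>1$. Then $L_w$ is no longer nonnegative, and the arguments behind (3) do not apply. Kahan's bound $\rho(L_w)\ge|w-1|$ always holds [5]. For consistently ordered matrices with real Jacobi eigenvalues and $\rho_1<1$, Young [6] found
$$\min_w\rho(L_w)=\frac{1-\sqrt{1-\rho_1}}{1+\sqrt{1-\rho_1}}. \tag{4}$$
Square-root laws also govern Varga's theory of consistently ordered cyclic matrices and the results of Kahan and Varga for symmetric M-matrices [7, Chapter 4]. In the other direction, Nichols and Fox [8] found that $w=1$ is optimal for certain cyclic matrices with generalized consistent orderings. These results on the optimum rest on symmetry or on a functional equation between the Jacobi and SOR eigenvalues. General M-matrices, and preconditioned matrices in particular, have neither.

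In this paper we determine what can be said without such assumptions. Theorem 2 gives the exact range of $\rho(L_w)$ for given $w>1$, $\rho_1$ and graph period $p$. The answer depends on the parity of $p$. Theorem 3 solves the inverse eigenvalue problem for $L_w$, $w>1$, when extra copies of $1-w$ are allowed. Corollary 3 and Theorems 4 and 5 give the consequences for (3).

The period $p$ is not new: Schneider [9] related it to the cyclicity of iteration matrices. Allowing extra trivial eigenvalues, and realizing polynomials by cycles in a graph, are ideas from symbolic dynamics. They are familiar from the work of Boyle and Handelman [10] on nonnegative matrices.

## 2 Preliminaries

Scaling the rows does not change the SOR matrix. We therefore normalize diagonals to $I$, and our statements apply to preconditioned matrices as well.

**Definition 1** The matrix (1) is an *L-matrix* if $L,U\ge0$. It is an *M-matrix* if in addition $\rho(L+U)<1$. Thus M-matrices are always nonsingular in this paper.

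**Definition 2** The graph of $A$ has an arc $i\to j$ of weight $-a_{ij}$ whenever $i\ne j$ and $a_{ij}\ne0$. The arc is an *ascent* if $i<j$ and a *descent* if $i>j$. For irreducible $A$, the *period* $p$ is the greatest common divisor of the numbers of ascents on the directed cycles.

**Lemma 1** (Perron, Frobenius, Wielandt; see [7,11]) Let $B\ge0$ be irreducible.

(i) $\rho(B)$ is a simple eigenvalue, it increases strictly with each entry of $B$, and $\operatorname{adj}(\rho(B)I-B)$ has positive entries.

(ii) If $|C|\le B$ and $\rho(B)$ is an eigenvalue of $C$, then $C=DBD^{-1}$ for a diagonal matrix $D$.

**Lemma 2** (Kahan [5]) $\det L_w=(1-w)^n$, and hence $\rho(L_w)\ge|1-w|$.

**Lemma 3** (Bernstein; see [12]) Let a real polynomial be positive on $(0,1)$, with zeros of orders $i_0$ at $0$ and $j_0$ at $1$. Then it is a finite nonnegative combination of the polynomials $s^i(1-s)^j$ with $i\ge i_0$, $j\ge j_0$.

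For scalars $X,Y$ put
$$\Phi(X,Y)=\det(I-XU-YL),\qquad \nu(X,Y)=\rho(XU+YL).$$
If $XY=0$, then $\Phi=1$ and $\nu=0$. Multiplying $\lambda I-L_w$ by $I-wL$ gives
$$\det(\lambda I-L_w)=(\lambda+w-1)^n\,\Phi(X,Y),\qquad X=\frac{w}{\lambda+w-1},\quad Y=\lambda X. \tag{5}$$
By (5) and Lemma 2, $\rho(L_w)$ depends only on $w$ and $\Phi$. It is continuous in the coefficients of $\Phi$ as long as the degree is bounded.

For $w>0$, as $\lambda$ runs from $1$ to $\infty$, the number $\nu(X,Y)$ moves from $\rho(L+U)$ to $0$. So if an L-matrix is not an M-matrix, then $L_w$ has an eigenvalue $\lambda\ge1$. Only M-matrices need to be considered.

For an irreducible L-matrix, the expansion $\log\Phi=-\sum_{m\ge1}\operatorname{tr}\,[(XU+YL)^m]/m$ shows that
$$0<\Phi(X,Y)<1\qquad\text{if } X,Y>0 \text{ and } \nu(X,Y)<1. \tag{6}$$

When $w>1$ we use the notation
$$\delta=w-1,\quad \beta=\frac\delta w,\quad\gamma=\frac1w,\quad s=\frac{\delta}{\lambda+\delta},\quad t=1-s.$$
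Then $X=s/\beta$, $Y=t/\gamma$ and $\lambda=\delta t/s$. The values $\lambda=\infty,1,0$ correspond to $s=0,\beta,1$. The *restriction* of a polynomial $F(X,Y)$ is the polynomial $F(s/\beta,t/\gamma)$ in $s$. Its value at $s=\beta$ is $F(1,1)$.

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $L_w$, the restriction of $\Phi$ is
$$g(s)=\prod_{i=1}^n\Big(1-\frac{\lambda_i+\delta}{\delta}\,s\Big). \tag{7}$$
The polynomial
$$G=\beta X+\gamma Y$$
has restriction $1$, whereas $G(X,1)>1$ for $X>1$. We shall use it to slow down the Gauss-Seidel method without changing $g$.

## 3 The SOR and preconditioned SOR methods with $w>1$

We begin with three lemmas. The first is a form of the known description of the dominant Gauss-Seidel eigenvalues (cf. [9]).

**Lemma 4** Let $A$ be an irreducible L-matrix of period $p$.

(i) $X_0=1/\rho_1$ is the unique positive solution of $\nu(X,1)=1$. In particular, $\rho_1<1$ if and only if $A$ is an M-matrix.

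(ii) $\Phi$ is a polynomial in $X^p$ and $Y$.

(iii) Both partial derivatives of $\Phi$ are negative at $(X_0,1)$. The zeros of $\Phi(\cdot,1)$ of modulus $X_0$ are the numbers $\zeta X_0$ with $\zeta^p=1$, and they are simple.

**Proof:** The function $\nu(X,1)$ increases strictly from $0$ for $X\geq0$. It is unbounded because every cycle has an ascent. Let it equal $1$ at $X_0$. Then $\Phi(X_0,1)=0$, while $\nu(X,1)\le\nu(|X|,1)<1$ for $|X|<X_0$. By (5), the nonzero eigenvalues of $L_1$ are the reciprocals of the zeros of $\Phi(\cdot,1)$. This proves (i).

Part (ii) follows by expanding the determinant over families of disjoint cycles.

Put $B=X_0U+L$. The two derivatives are $-\operatorname{tr}(\operatorname{adj}(I-B)U)$ and $-\operatorname{tr}(\operatorname{adj}(I-B)L)$, which are negative. By (ii), each $\zeta X_0$ with $\zeta^p=1$ is then a simple zero. Conversely, let $|\zeta|=1$ and $\Phi(\zeta X_0,1)=0$. By Lemma 1(ii), $\zeta X_0U+L$ and $B$ have the same cycle products, so $\zeta^p=1$. □

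Call a nonzero polynomial $H=\sum_{i,j\ge1}c_{ij}X^iY^j$ *admissible* if all $c_{ij}\ge0$.

**Lemma 5** Let $H$ be admissible, of degree $k$ in $X$ and $l$ in $Y$. There is an irreducible L-matrix $A_H$ of order $k+l$ with $\Phi=1-H$ and period $\gcd\{i:c_{ij}>0\}$. Its Gauss-Seidel radius is determined by $H(1/\rho_1,1)=1$. It is an M-matrix if and only if $H(1,1)<1$, and then $\rho_1\ge H(1,1)$.

**Proof:** Order the vertices as $v_1<\dots<v_l<u_1<\dots<u_k$. Take arcs of weight $1$ along the paths
$$v_1\to u_1\to u_2\to\dots\to u_k,\qquad v_l\to v_{l-1}\to\dots\to v_1.$$
Add an arc $u_i\to v_j$ of weight $c_{ij}$ whenever $c_{ij}>0$. Each added arc closes one cycle, which has $i$ ascents, $j$ descents and weight $c_{ij}$. There are no other cycles. These cycles all contain $v_1$ and together cover the graph.

This gives irreducibility, the period and $\Phi=1-H$. The rest follows from Lemma 4(i) and the inequality $H(X,1)\ge XH(1,1)$ for $X\ge1$. □

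We write $r_w(H)$ for the SOR spectral radius of $A_H$. The next lemma is where odd periods differ from even ones.

**Lemma 6** Let $p$ be odd, and let $\Delta\subset\mathbb C$ be a closed disc. Let $\mathcal C$ be the convex cone generated by the polynomials $s^{pm}t^j$ with $m,j\ge1$. Then every $s^it^j$ with $i\ge2p$ and $j\ge1$ is a uniform limit on $\Delta$ of elements of $\mathcal C$.

**Proof:** Give the real polynomials the maximum norm on $\Delta$. Let $\ell$ be a real linear functional that is nonnegative on $\mathcal C$, and put $y_{i,j}=\ell(s^it^j)$ for $j\ge1$. By the Hahn-Banach separation theorem, it suffices to prove $y_{i,j}\ge0$ for $i\ge2p$.

We argue with differences, as in the Hausdorff moment problem. Since $s=1-t$,
$$y_{i+1,j}=y_{i,j}-y_{i,j+1}. \tag{8}$$
The sequence $(y_{2p-1,j})_j$ is nonincreasing, because $y_{2p,j}\ge0$. As $p-1$ is even, this sequence is the $(p-1)$th forward difference of $(y_{p,j})_j$. If it had a negative term, it would remain below a negative constant. Summing $p-1$ times would then give $y_{p,j}<0$ for large $j$, which is false. So the sequence is nonnegative, and it converges.

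By (8), $y_{2p,j}\to0$ as $j\to\infty$, and therefore $y_{i,j}\to0$ for every $i\ge2p$. Hence
$$y_{i,j}=\sum_{k\ge j}y_{i+1,k},\qquad i\ge2p.$$
We know that $y_{i,j}\ge0$ when $i$ is a positive multiple of $p$. Downward induction on $i$ completes the proof. □

**Theorem 1** Let $A$ be an irreducible M-matrix of period $p$.

(1) The inequality
$$\rho(L_w)>|1-w|+w\rho_1 \tag{9}$$
holds for $0<w<1$. If $p$ is even, it also holds for all $w>1$, and $w=1$ is the unique optimal real parameter.

(2) If $p\ge2$, then $w=1$ is a strict local minimizer of $\rho(L_w)$.

(3) If $p=1$, then $\rho(L_w)<\rho_1$ for all $w>1$ sufficiently close to $1$.

**Proof:** Let $w>0$, $w\ne1$, and put $x_0=|1-w|+w\rho_1$. Then $x_0>\rho_1$. For $x\ge x_0$ set $\xi=w/(x-|1-w|)$.

At $x=x_0$ we have $\xi=X_0$ and $x\xi>1$, so $\nu(\xi,x\xi)>1$. As $x\to\infty$, $\nu(\xi,x\xi)\to\rho(wL)=0$. Thus $\Phi(\xi,x\xi)=0$ for some $x>x_0$.

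If $w<1$, then $x$ is an eigenvalue of $L_w$ by (5). If $w>1$ and $p$ is even, then also $\Phi(-\xi,x\xi)=0$, so $-x$ is an eigenvalue. Negative $w$ are excluded by Lemma 2. This proves (1).

By Lemma 4, the eigenvalues of $L_1$ of largest modulus are the simple eigenvalues $\rho_1/\zeta$, $\zeta^p=1$. Each continues to an analytic function $\lambda(w)$. Along it we have $\Phi(X,Y)=0$ and $(w-1)X+Y=w$. Differentiating at $w=1$, where $(X,Y)=(\zeta X_0,1)$, and using Lemma 4(ii), we get
$$Y'=1-\zeta X_0,\qquad \frac{X'}X=-\kappa Y',\qquad \kappa=\frac{\Phi_Y(X_0,1)}{X_0\Phi_X(X_0,1)}>0.$$
Since $\lambda=Y/X$,
$$\frac{d}{dw}\log|\lambda(w)|\Big|_{w=1}=(1+\kappa)\Big(1-\frac{\operatorname{Re}\zeta}{\rho_1}\Big).$$
For $\zeta=1$ this is negative, which proves (3). If $p\ge2$, some $\zeta$ has negative real part, and the derivative is positive. Together with (9) for $w<1$, this proves (2). □

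The case $w<1$ is essentially classical [7], and (3) is a routine perturbation result. Part (2) might suggest that $w=1$ is optimal whenever $p\ge2$. Our main theorem shows that this fails for every odd $p$.

**Theorem 2** Fix $w>1$, $p\ge1$ and $0<\rho_1<1$. Let $A$ range over the irreducible M-matrices, of all orders, that have period $p$ and Gauss-Seidel radius $\rho_1$. Then the set of values of $\rho(L_w)$ is exactly

(1) $[\,w-1,\infty)$, if $p=1$;

(2) $(\,w-1,\infty)$, if $p\ge3$ is odd;

(3) $(\,w-1+w\rho_1,\infty)$, if $p$ is even.

**Proof:** *Lower bounds.* Those in (1) and (3) are Lemma 2 and (9). Let $p\ge3$. Since $X^p$ divides $\Phi-1$, we have $g'(0)=0$. By (7) this means $\sum_i(\lambda_i+\delta)=0$. If all $|\lambda_i|\le\delta$, it follows that all $\lambda_i=-\delta$, so $g\equiv1$. But $g(\beta)=\Phi(1,1)<1$ by (6). Hence $\rho(L_w)>\delta$.

*Reduction to the lower endpoints.* Let $\mathcal H$ be the convex set of admissible polynomials in $X^p$ and $Y$ with $H(1/\rho_1,1)=1$. For $H\in\mathcal H$, the matrix $A_H$ is an M-matrix with Gauss-Seidel radius $\rho_1$.

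The set $\mathcal H$ contains $F_j=(\rho_1X)^pY^j$. The corresponding SOR matrix has characteristic polynomial
$$(\lambda+\delta)^{p+j}-\rho_1^pw^{p+j}\lambda^j.$$
Up to sign, the coefficient of $\lambda^j$ is the $p$th elementary symmetric function of the roots. Therefore
$$r_w(F_j)^p\ge\rho_1^pw^{p+j}\binom{p+j}{p}^{-1}-\delta^p\longrightarrow\infty\qquad(j\to\infty).$$

Now let $H\in\mathcal H$ and $r>r_w(H)$. For large $j$, some interior point of the segment from $H$ to $F_j$ has SOR radius $r$. That polynomial contains the monomial $X^pY^j$, so its matrix has period exactly $p$. It remains to attain the endpoint in (1) and to approach the endpoints in (2) and (3) within $\mathcal H$.

*The case $p=1$.* Take
$$H=\tau\beta\gamma\,XY\,G^N,$$
with $\tau>0$ determined by $H(1/\rho_1,1)=1$. The period is $1$. Since $G(1/\rho_1,1)>1$, we have $\tau\le4$ for large $N$. The zeros of $g=1-\tau st$ then satisfy $\operatorname{Re}s=1/2$. Thus $|s|=|t|$ and $|\lambda|=\delta$, so $r_w(H)=\delta$.

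*Even $p$.* Take $H=(\rho_1X)^{pm}Y$, and let $r>\delta+w\rho_1$. For $|\lambda|\ge r$,
$$|\rho_1X|\le\frac{w\rho_1}{r-\delta}<1,\qquad |Y|\le\frac{wr}{r-\delta}.$$
So $|H|<1$ there when $m$ is large, and $r_w(H)<r$.

*Odd $p$.* Let $r>\delta$. The values of $s$ that correspond to $|\lambda|\ge r$ form a bounded set. Choose a closed disc $\Delta$ containing this set and $[0,1]$. Put $q=cs^{2p}t$, with $c>0$ so small that $|q|\le1/2$ on $\Delta$. Define
$$g_\tau=(1-\tau q)^M,\qquad0\le\tau\le1,$$
where $M$ is so large that $g_1(\beta)<(1-\rho_1)/2$. On $\Delta$ we have $|g_\tau|\ge2^{-M}$.

For $\tau>0$, the polynomial $1-g_\tau$ is positive on $(0,1)$, with zeros of orders $2p$ at $0$ and $1$ at $1$. By Lemmas 3 and 6, it is a uniform limit on $\Delta$ of restrictions of admissible polynomials in $X^p$ and $Y$.

Choose such approximations at the nodes of a fine partition of $0\le\tau\le1$, taking the zero polynomial at $\tau=0$. Interpolate their coefficients linearly. This gives a continuous family $H_\tau$, admissible for $\tau>0$, with $H_0=0$. Its restrictions $h_\tau$ satisfy
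$$|1-h_\tau-g_\tau|<\min\{2^{-M},(1-\rho_1)/2\}\quad\text{on }\Delta.$$
Hence no $1-h_\tau$ vanishes on $\Delta$.

Moreover, $H_1(1,1)=h_1(\beta)>\rho_1$, so $H_1(1/\rho_1,1)>1$. For some $\tau$ we therefore have $H_\tau(1/\rho_1,1)=1$. This $H_\tau$ lies in $\mathcal H$, and $r_w(H_\tau)<r$. □

**Corollary 1** The Gauss-Seidel method is the optimal SOR method for all irreducible M-matrices of period $p$ if and only if $p$ is even.

**Proof:** For even $p$ use Theorem 1. For odd $p$ use Theorem 2 with $0<w-1<\rho_1$. □

**Remark 1** The period is even exactly when the vertices can be given two colours so that ascents change the colour and descents preserve it. One traversal of the graph decides this.

We next describe the whole spectrum.

**Theorem 3** Fix $w>1$. Let $\lambda_1,\dots,\lambda_k$ be a list of complex numbers different from $1-w$ that is invariant under conjugation. Put
$$\chi(\lambda)=\prod_{i=1}^k\frac{\lambda-\lambda_i}{\lambda+w-1},\qquad\chi(\infty)=1.$$
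This list, together with some number of copies of $1-w$, is the spectrum of $L_w$ for an irreducible M-matrix if and only if both of the following hold:

(1) $\chi(0)=1$ and $\chi(1)>0$;

(2) $\chi(\lambda)<1$ for every $\lambda\in(0,\infty)$ that lies in the same component of $\{\lambda\in[0,\infty]:\chi(\lambda)\ge0\}$ as one of the points $0,1,\infty$.

In that case the matrix can be chosen to have any Gauss-Seidel radius $\rho_1<1$ sufficiently close to $1$.

**Proof:** *Necessity.* By (5), $\chi(\lambda)=\Phi(X,Y)$. So (1) follows from $\Phi(X,0)=1$ and (6).

Let $J$ be one of the components in (2), and consider the subset of $J$ on which $\nu(X,Y)\le1$. It is closed. It is nonempty, since $\nu<1$ at $\lambda=0,1,\infty$. It is also open in $J$: near a point where $\nu=1$, simplicity of the Perron root shows that $\chi$ equals $1-\nu$ times a positive factor. Thus $\nu\le1$ on all of $J$. At each $\lambda\in J\cap(0,\infty)$, either $\chi=0$ or (6) applies. This proves (2).

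*Sufficiency.* Write $\chi(\lambda)=g(s)$. Then $g$ is a real polynomial with $g(0)=g(1)=1$ and $g(\beta)>0$. The set $\{s\in[0,1]:g(s)\ge0\}$ has finitely many components. Let $J$ be the union of those containing $0$, $\beta$ or $1$, and let $J'$ be the union of the others. These are disjoint compact sets, and $g<1$ on $J\setminus\{0,1\}$.

Choose $M$ larger than the orders of the zeros of $1-g$ at $0$ and $1$. By the Weierstrass approximation theorem, there is a polynomial $q$, positive on $[0,1]$, that is as small as we wish on $J$ and as large as we wish on $J'$. So we can arrange that $h_1=(st)^Mq$ satisfies
$$h_1<\frac{1-g}2\ \text{ on }J\setminus\{0,1\},\qquad h_1>1+\sqrt g\ \text{ on }J'.$$
Then
$$h_2=(1-h_1)^2-g$$
is positive on both sets. It is also positive on the rest of $(0,1)$, where $g<0$. Both $h_1$ and $h_2$ vanish at $0$ and $1$. By Lemma 3 they are restrictions of admissible polynomials $H_1$ and $H_2$.

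Take the graph of $A_{H_2}$. Attach one copy of the graph of $A_{H_1}$ at $v_1$ and another at $u_1$, each by its first vertex. Number the new vertices last, in their original order, so that ascents and descents are preserved. The resulting L-matrix $A$ is irreducible.

Deleting $v_1$ and $u_1$ leaves an acyclic graph. The corresponding block of $I-XU-YL$ has determinant $1$, and its Schur complement is
$$\begin{bmatrix}1-H_1&-X\\-H_2/X&1-H_1\end{bmatrix}.$$
Hence $\Phi=(1-H_1)^2-H_2$. Its restriction is $g$, so the spectrum is the required one.

At $X=Y=1$ the Schur complement has positive diagonal and determinant $g(\beta)>0$. Both it and the acyclic block therefore have nonnegative inverses. Block inversion gives $A^{-1}\ge0$, so $A$ is an M-matrix.

Finally, replace $H_2$ by $H_2\,[(1-\xi)G^N+\xi G^{N+1}]$, with $N\ge0$ and $0\le\xi\le1$. This changes neither $g$ nor the M-matrix property. For each fixed $X>1$ we have $\Phi(X,1)<0$ for large $N$, so $\rho_1\to1$. Since $\rho_1$ is continuous in $N+\xi$, the last assertion follows. □

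One particular spectrum gives higher-order versions of (4).

**Corollary 2** Let $k\ge2$ be even and $0<\rho_1<1$. There is an irreducible M-matrix of order $2k-2$ with Gauss-Seidel radius $\rho_1$ and
$$\min_w\rho(L_w)\le\frac{1-(1-\rho_1)^{1/k}}{1+(1-\rho_1)^{1/k}}. \tag{10}$$
On the other hand, every M-matrix of order $n$ satisfies $1-\rho(L_w)\le4(1-\rho_1)^{1/n}$ for all $w$.

**Proof:** For $1<w<2$ take the admissible polynomial
$$H=(\gamma Y+\beta X)^k-(\gamma Y-\beta X)^k. \tag{11}$$
It has degree $k-1$ in each variable. Here $g=(1-2s)^k$, so $r_w(H)=w-1$.

Also $H(1,1)=1-(2/w-1)^k$, and Lemma 5 gives $1-\rho_1\le(2/w-1)^k$. This rearranges to (10). As $w$ goes from $1$ to $2$, the Gauss-Seidel radius of $A_H$ moves continuously from $0$ to $1$, so every value occurs.

For the last assertion we may assume $\rho(L_w)<1$, so that $0<w<2$. Then
$$(1-\rho(L_w))^n\le\det(I-L_w)=w^n\det(I-L_1)\le4^n(1-\rho_1).\qquad\square$$

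**Remark 2** The gain in (10) also appears in iteration counts. For fixed $k$, the matrices $L_w$ belonging to (11) are uniformly bounded. Schur's triangular form gives $\|L_w^m\|\le C_km^n(w-1)^{m-n}$ for $m\ge n$. As $\varepsilon=1-\rho_1\to0$, SOR therefore halves every error in $O(\varepsilon^{-1/k}\log(1/\varepsilon))$ sweeps. The Gauss-Seidel method needs at least a constant multiple of $\varepsilon^{-1}$ sweeps.

We now return to the preconditioned method. Call an M-matrix *full* if all its off-diagonal entries are negative. Full M-matrices satisfy the hypotheses on $A$ in [2].

We use two simple operations. Inserting isolated vertices does not change $\Phi$, and inserting one between every two consecutive vertices makes $\bar S=0$. Subtracting a small positive number from every off-diagonal entry turns an M-matrix into a full one. The resulting change in the spectral radii is arbitrarily small, uniformly for $w$ in compact sets and for all $\alpha_i\ge1$.

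**Corollary 3** Let $\alpha_i\ge1$.

(1) Let $A$ be an M-matrix of order $n\ge3$ with $a_{1n}\ne0$ and all $a_{i+1,i}\ne0$, as in [2]. Then $\rho(\bar L_w)<\rho(\bar L_1)$ for all $w>1$ sufficiently close to $1$.

(2) For each $w>1$, the pairs $(\rho(\bar L_1),\rho(\bar L_w))$ arising from full M-matrices are dense in $(0,1)\times[w-1,\infty)$.

**Proof:** The off-diagonal entries of $\bar A$ are nonpositive, and $\bar a_{ij}\le a_{ij}$ for $j\ne i,i+1$. If $x>0$ and $Ax>0$, then $\bar Ax>0$. So $\bar A$ is an M-matrix after row scaling. Its graph contains the cycle $1\to n\to n-1\to\dots\to1$, which has one ascent. Theorem 1(3) gives (1). Part (2) follows from Theorem 2(1) and the two operations above. □

Thus the first inequality in (3) does not extend past $w=1$. Neither does the second.

**Theorem 4** Fix $w>1$ and a common weight $\alpha_i=\alpha\ge1$. For any $r,\bar r\ge w-1$ there is an M-matrix, possibly reducible, with
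$$\rho(L_w)=r,\qquad\rho(\bar L_w)=\bar r.$$
Every such pair is a limit of pairs arising from full M-matrices.

**Proof:** Let $H_0=\beta\gamma XY(G^N+G^{N+1})$ with $N\ge2$. Its restriction is $2st$, so $r_w(H_0)=\delta$. Also $H_0(1,1)\le1/2$.

For $i\in\{1,2\}$ put $j=N+2-i$ and $c=\beta^{i+1}\gamma^j$. The coefficients of $X^iY^j$ and $X^{i+1}Y^j$ in $H_0$ are both at least $c$. For $0\le\xi\le1$ let
$$E=\frac{\xi c}{\alpha}X^iY^j(1-X),\qquad\text{with restriction }\ \frac\xi\alpha s^it^j(\beta-s).$$
Let $H$ be either $H_0$ or $H_0-E$. In both cases $H-\xi cX^{i+1}Y^j$ is admissible and $H(1,1)\le1/2$.

Realize $H-\xi cX^{i+1}Y^j$ and $\xi cX^{i+1}Y^j$ separately by Lemma 5, omitting the second if $\xi=0$. Identify their first vertices, and number the other vertices of the second graph last. The result is an M-matrix with $\Phi=1-H$. Insert an isolated vertex between every two consecutive vertices, except between $u_1$ and $u_2$ of the second graph.

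The arc joining these two vertices is now the only one on the superdiagonal. Preconditioning sends the fraction $1/\alpha$ of its weight directly to the successor of $u_2$. The new cycle has one ascent fewer and the same number of descents. So the polynomial belonging to $\bar A$ is $1-H-E$. We make two choices.

- For $i=2$ and $H=H_0$, we have $\rho(L_w)=\delta$. The restriction belonging to $\bar L_w$ is $1-2st-\xi\alpha^{-1}s^2t^j(\beta-s)$.
- For $i=1$ and $H=H_0-E$, we have $\rho(\bar L_w)=\delta$. The restriction belonging to $L_w$ is $1-2st+\xi\alpha^{-1}st^j(\beta-s)$.

Both restrictions equal $1$ at $s=0$. For $\xi=1$ and any fixed $s<0$, both tend to $-\infty$ as $N\to\infty$. They therefore have zeros tending to $0$, and the corresponding spectral radii tend to infinity. Decreasing $\xi$ to $0$ gives every intermediate value down to $\delta$.

We obtain the pairs $(\delta,\bar r)$ and $(r,\delta)$. The direct sum of the two matrices gives $(r,\bar r)$, and a small perturbation makes it full. □

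Finally, the useful parameters can be confined to arbitrarily many narrow intervals.

**Theorem 5** Let $1<w_1<\dots<w_k<2$ and $\varepsilon>0$. Let $W$ be the set of $w\in(1,2)$ at distance at least $\varepsilon$ from each of $1,w_1,\dots,w_k,2$. There is a full M-matrix such that
$$\rho(L_{w_i})<\rho(L_1)<1\quad(1\le i\le k),\qquad\rho(L_w)>1\quad(w\in W).$$
The matrix can be chosen so that the same inequalities hold for $\bar L_w$, for all weights $\alpha_i\ge1$.

**Proof:** Put $f_\pm=\prod_{i=1}^k\big(w_i\pm[(w_i-1)X+Y]\big)^2$. For odd $N$ and $\tau>0$ let
$$H=\tau XY\Big[f_+\Big(\frac{X+Y}2\Big)^N+f_-\Big(\frac{X-Y}2\Big)^N\Big].$$
The coefficients of the first term dominate those of the second in absolute value. So $H$ is admissible.

Let $w=w_i$ and $|\lambda|\ge1$. Then $f_-=0$, and $X,Y$ are bounded. Moreover $|X+Y|\le2$, because for $\lambda\ne-1$ the number
$$\frac2{X+Y}=1+\frac{2-w}{w}\cdot\frac{\lambda-1}{\lambda+1}$$
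has real part at least $1$. For a small $\tau$ independent of $N$ we therefore have $|H|<1$ at all these points. Hence $A_H$ is an M-matrix and $r_{w_i}(H)<1$ for all $i$.

Now let $w\in W$ and $\lambda=-1$. Then $(X,Y)=(-y,y)$ with $y=w/(2-w)>1$, and
$$H=\tau y^{N+2}\prod_{i=1}^k\big(w_i-(2-w_i)y\big)^2.$$
The product has no zero on the compact set $W$. For large $N$ we thus have $\Phi=1-H<0$ at $\lambda=-1$, for all $w\in W$. Since $\Phi\to1$ as $\lambda\to-\infty$, the matrix $L_w$ has an eigenvalue below $-1$.

Take the direct sum of $A_H$ and a $2\times2$ M-matrix whose Gauss-Seidel radius $\sigma$ is close to $1$. By Young's theory [6], this block has SOR radius less than $\sigma$ at every $w_i$. The same is true of $A_H$ if $\sigma$ is close enough to $1$. This gives the stated inequalities. They are strict, so the two operations above yield a full matrix for which they hold with and without preconditioning. □

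## 4 Numerical example

We illustrate Corollary 2 and the failure of (3). For $k=4$, the polynomial (11) gives
$$A=\begin{bmatrix}1&0&0&-1&0&0\\-1&1&0&0&0&0\\0&-1&1&0&0&0\\0&0&-c&1&-1&0\\0&0&0&0&1&-1\\-d&0&0&0&0&1\end{bmatrix},\qquad c=\frac{8\delta}{w^4},\quad d=\frac{8\delta^3}{w^4}.$$
The characteristic polynomial of $L_w$ is $(\lambda-\delta)^4(\lambda+\delta)^2$. The radius $\rho_1$ is the positive root of $x^3=cx^2+d$.

With $\alpha_i=1$, the preconditioned matrix has $\Phi=1-cXY^3-dX^2Y$. So $\rho(\bar L_1)$ is the positive root of $x^2=cx+d$. The restriction of $\Phi$ at $s=1/4$ equals $5/32-3\beta/8$, which is negative for $w>12/7$. In that case $\bar L_w$ has a real eigenvalue larger than $3\delta$. Table 1 is computed from these formulas.

| $w$ | $1-\rho(L_1)$ | $1-\rho(\bar L_1)$ | $\rho(L_w)$ | Right side of (4) | $\rho(\bar L_w)$ |
|---|---|---|---|---|---|
| 1.75 | $2.42\times10^{-4}$ | $3.06\times10^{-4}$ | 0.75 | 0.969 | $>2.25$ |
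| 1.80 | $8.56\times10^{-5}$ | $1.10\times10^{-4}$ | 0.80 | 0.982 | $>2.40$ |
| 1.90 | $4.05\times10^{-6}$ | $5.30\times10^{-6}$ | 0.90 | 0.996 | $>2.70$ |

Table 1. Spectral radii for three matrices of order 6

In each row SOR is much faster than Young's formula would predict. The preconditioner improves the Gauss-Seidel method slightly and makes SOR diverge.

## 5 Conclusion

For irreducible M-matrices we have found the exact relation between the Gauss-Seidel and SOR spectral radii, for every period and every $w>1$. The parameter $w=1$ is never optimal for period $1$ and always optimal for even periods. For odd periods $p\ge3$ it is locally optimal, but it can be beaten by an arbitrarily large factor in the rate of convergence. We have also characterized the SOR spectra up to copies of $1-w$, and shown that neither inequality in (3) holds in general at any $w>1$.

The orders of the matrices in Theorems 2 and 3 are unrestricted, and our proof for odd $p\ge3$ gives no bound on them. For a fixed order $n$, Corollary 2 places the highest attainable root between about $n/2$ and $n$. We have not determined its exact value.
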